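\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dAT}{\alpha^{\mathrm{dAT}}}
\newcommand{\aRS}{\alpha_*^{\mathrm{RS}}}
\newcommand*{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{CSP}{Constraint satisfaction problem}
\newtheorem*{theorem}{Theorem}

\begin{document}
\title{A geometric proof of the critical properties of the SAT/UNSAT
transitions in the classification of doublets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear classifier can be asked to give prescribed labels to pairs of
correlated points, or only to keep each pair on one side of its decision plane.
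Pastore found, within replica theory, that the first problem stays replica
symmetric and becomes marginal at its SAT/UNSAT transition, while the second
reaches its transition with full replica symmetry breaking. I give a short proof
of these results from the shape of the constraints, a wedge and a double wedge.
The signs of the two replicons, previously obtained numerically, follow from
scale invariance and from the Gaussian Poincar\'e inequality. The instability
line and the slope of the order parameter follow from two angular averages. I
also show directly that no ansatz with a bounded number of steps stays stable up
to the unsupervised transition. The same arguments apply to learning with a
margin.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

The storage capacity of a classifier is the largest number of random examples it
can fit. In Gardner's approach~\cite{GD}, it is the SAT/UNSAT threshold of a
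constraint satisfaction problem (CSP) for the weights, located by computing the
volume of solutions with replicas. If the data are structured, with similar
inputs bound to share a label, there are two such problems. In the supervised
one (sCSP) the labels are given~\cite{LSO}. In the unsupervised one (uCSP) they
can be chosen together with the weights~\cite{PREG}.

Pastore~\cite{P} compared the two problems for doublets of points with overlap
$\rho$, using the method of~\cite{FPSUZ}. He found that the replica-symmetric
(RS) solution of the sCSP is stable in the SAT phase and marginal at its
boundary. For the uCSP he computed the de Almeida--Thouless (dAT) line, where
the RS solution becomes unstable, and the breaking point and slope of the order
parameter on that line. From these he concluded that the satisfiability line has
full replica symmetry breaking (RSB). His derivation uses three successive
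derivatives of the saddle-point equation in tensor form, and expansions of the
bivariate normal integral up to fourth order. At intermediate overlaps, the sign
of the replicon is found numerically in both problems.

The purpose of this paper is to obtain the same results with little computation
and no numerics. In suitable coordinates the constraint of the sCSP is a convex
cone. Scale invariance and one integration by parts then show that the replicon
at overlap $q$ is at least $1-q$.

The constraint of the uCSP is instead symmetric under reflection. The
instability of every RS solution with $q>0$ is then exactly the Gaussian
Poincar\'e inequality. The remaining quantities are cumulants of a Gaussian
restricted to a sector, which are immediate in polar coordinates.

The passage from the dAT line to the satisfiability line is an extrapolation
in~\cite{P}, and I will show that it cannot be made for $\rho$ near $1$. I
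replace it by an argument at the satisfiability line itself, valid for all
$\rho$.

Several of the ideas have precedents. Capacity is expressed as a mean squared
distance in~\cite{CLS}. For a polyhedral cone, this is also a mean face
dimension~\cite{ALMT}, and Eq.~\eqref{eq:cone} below is a smoothed form of that
fact. Reflection symmetry is known to put $0$ in the support of the overlap of
mixed $p$-spin models~\cite{AC}, and the stability of $q=0$ for symmetric binary
perceptrons is studied in~\cite{APZ}. The observation that a jump of the optimal
field destroys RS stability is due to Bouten~\cite{Bouten}, and was carried over
to finite RSB in~\cite{WS}. A kink plays the same role in the proof of
infinite-step RSB for the SK ground state~\cite{ACZ}.

As in~\cite{P}, all statements concern the replica free energy. I do not prove
that it is the large-size limit of the true one; see~\cite{CM} and references
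therein for recent progress on that question for perceptrons.

In Sec.~\ref{sec:volumes} I describe the two problems geometrically, and in
Sec.~\ref{sec:rsb} I write the replica equations. The theorem is stated and
proved in Sec.~\ref{sec:stability}. Sections~\ref{sec:margin}
and~\ref{sec:semi} treat margin learning and semi-supervised learning, and
Sec.~\ref{sec:end} discusses the phase diagram. Two estimates on the Parisi
equation are proved in the appendices.

\section{Synaptic volumes and their constraint sets}
\label{sec:volumes}

The data are $p=\alpha n$ independent random doublets $(\xi^\mu,\bar\xi^\mu)$ of
points of $\{-1,1\}^n$, with $\xi^\mu\cdot\bar\xi^\mu=\rho n$. I write
$\rho=\cos\vartheta$, with $0<\vartheta<\pi$. The weights $W$ lie on the sphere
of radius $\sqrt n$.

\begin{CSP}[sCSP]
For assigned random signs $\sigma^\mu$, choose $W$ so that $W\cdot\xi^\mu$ and
$W\cdot\bar\xi^\mu$ both have sign $\sigma^\mu$, for every $\mu$.
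\end{CSP}

\begin{CSP}[uCSP]
Choose $W$ so that $W\cdot\xi^\mu$ and $W\cdot\bar\xi^\mu$ have the same sign,
for every $\mu$.
\end{CSP}

The synaptic volume is the fraction of the sphere that solves the problem. For
large $n$, the gap variables $W\cdot\xi/\sqrt n$ and $W\cdot\bar\xi/\sqrt n$ are
standard Gaussians with correlation $\rho$. Write them as $e\cdot h$ and
$\bar e\cdot h$, where $e,\bar e\in\R^2$ are unit vectors at angle $\vartheta$.
Then $h$ is a standard Gaussian vector, and all the contractions with the
correlation matrix in~\cite{P} become Euclidean. After absorbing the labels of
the sCSP in the patterns, each constraint reads $h\in K$, with
\begin{equation}
K_{\rm s}=C=\{h: e\cdot h\ge0,\ \bar e\cdot h\ge0\}\,,\qquad
K_{\rm u}=C\cup(-C)\,.
\end{equation}
The set $C$ is a wedge of opening $\pi-\vartheta$.

Throughout, $Z$ is a standard Gaussian vector, $\gamma_q$ is the density of
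$\sqrt qZ$, and $\|\cdot\|^2$ is the sum of the squared entries of a tensor. The
letter $c$ denotes constants. Let $d(h)$ be the distance from $h$ to $K$, and
put
\begin{equation}
F_t(h)=\PP(h+\sqrt tZ\in K)\,,\qquad g_t=t\log F_t\,,\qquad 0<t\le1\,.
\end{equation}
I will use three elementary facts. First,
\begin{equation}
-c(1+|h|^2)\le g_t(h)\le0\,,\qquad \lim_{t\to0}g_t(h)=-\tfrac12d(h)^2\,.
\label{eq:laplace}
\end{equation}
Indeed $F_t\le\PP(\sqrt t|Z|\ge d)\le e^{-d^2/2t}$, while
$F_t(h)\ge\frac{|B|}{2\pi}\min_{y\in B}e^{-|y-h|^2/2t}$ for any ball
$B\subset K$. A fixed ball gives the lower bound, and small balls near a point
of $K$ closest to $h$ give the limit.

Second, if $Y$ is $h+\sqrt tZ$ conditioned to lie in $K$, differentiation under
the integral gives
\begin{equation}
\nabla g_t(h)=\E Y-h\,,\qquad \nabla^2g_t(h)=\Cov(Y)/t-I\,.
\label{eq:moments}
\end{equation}

Third, let $u_k$ be smooth functions, locally uniformly bounded, that tend
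pointwise to $-d^2/2$. For any closed ball $B$ and continuous weight $w>0$,
\begin{equation}
\liminf_k\int_Bw\,\|\nabla^2u_k\|^2\ \ge\ \int_Bw\,\|\nabla^2(d^2/2)\|^2\,,
\label{eq:lsc}
\end{equation}
where the right side is $+\infty$ if the distributional Hessian is not in
$L^2(B)$. This holds because the Hessians converge as distributions, bounded
sequences in $L^2$ have weakly convergent subsequences, and the norm is weakly
lower semicontinuous.

\section{Isotropic form of the replica equations}
\label{sec:rsb}

An order parameter $x(q)$ is the distribution function of an overlap whose
support has extremes $0\le q_m\le q_M<1$. With $\lambda(q)=\int_q^1x$, the
replica free energy is
\begin{equation}
S[x]=\frac12\left[\log(1-q_M)+\int_0^{q_M}\frac{\diff q}{\lambda(q)}\right]
+\alpha f(0,0)\,.
\label{eq:S}
\end{equation}
Here $f(q,\cdot)=\log F_{1-q}$ for $q\ge q_M$, and below $q_M$ it solves the
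Parisi equation
\begin{equation}
\partial_qf=-\tfrac12\left(\Delta f+x|\nabla f|^2\right).
\label{eq:parisi}
\end{equation}
Let $B_q$ be a Brownian motion, let $h_q$ solve
$\diff h_q=x\nabla f\diff q+\diff B_q$ with $h_0=0$, and let $P(q,h)$ be the
density of $h_q$. Put $N_k(q)=\E\|\nabla^kf(q,h_q)\|^2$. The order parameter is
a \emph{saddle point} if
\begin{equation}
\alpha N_1(q)=\int_0^q\frac{\diff q'}{\lambda(q')^2}
\label{eq:saddle}
\end{equation}
on the support. It is \emph{stable} if the \emph{replicon}
\begin{equation}
r(q)=1-\alpha\lambda(q)^2N_2(q)
\label{eq:replicon}
\end{equation}
is non-negative on the support, and \emph{marginal} where $r=0$. These are the
standard definitions~\cite{FPSUZ}, and they are Eqs.~(10)--(16) and~(28)
of~\cite{P} in the new coordinates. Nothing else is taken from that paper.

An \emph{$\ell$-step} order parameter equals $m_i$ on $[q_{i-1},q_i)$, where
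\[
0=q_{-1}\le q_0<\dots<q_\ell<q_{\ell+1}=1\,,\qquad
0=m_0<m_1<\dots<m_{\ell+1}=1\,.
\]
In this case $f(1,\cdot)=\log\mathbf 1_K$ and, for $q_{i-1}\le q<q_i$,
\begin{equation}
f(q,h)=\frac1{m_i}\log\E\exp\left[m_if(q_i,h+\sqrt{q_i-q}\,Z)\right],
\label{eq:recursion}
\end{equation}
which means a plain average for $i=0$. The transition from $h_{q_{i-1}}$ to
$h_{q_i}$ is the Gaussian one, multiplied by the weight
\begin{equation}
\exp\left\{m_i\left[f(q_i,h_{q_i})-f(q_{i-1},h_{q_{i-1}})\right]\right\}.
\label{eq:tilt}
\end{equation}

For $q\le q_M$, the gradient of $f$ grows at most linearly in $h$ and its higher
derivatives at most polynomially, uniformly in $x$ while $q_M$ stays away from
$1$ (App.~\ref{app:smooth}). This justifies the integrations by parts, It\^o
formulas and Taylor expansions below.

\section{Stability of the saddle points}
\label{sec:stability}

A \emph{continuous branch} is a sequence of saddle points with $q_m<q_M\to0$,
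each continuous and strictly increasing on $(q_m,q_M)$. This is the ansatz under
which the breaking point and the slope are defined in~\cite{P}. A sequence of
pairs $(\alpha,x)$ \emph{approaches the satisfiability line} if $\alpha$ has a
finite positive limit and the volume vanishes, that is $S[x]\to-\infty$.

\begin{theorem}
Let $a=\sin\vartheta/(\pi-\vartheta)$ and
\[
\alpha_c=\left(\frac12+\frac\vartheta\pi\right)^{-1},\qquad
\aRS=\frac{\pi}{\vartheta-\sin\vartheta}\,,\qquad
\dAT=\frac1{2a^2}=\frac{(\pi+2\arcsin\rho)^2}{8(1-\rho^2)}\,.
\]
\begin{enumerate}[(i)]
\item The sCSP has an RS saddle point $q_m=q_M=q$ if and only if
$\alpha<\alpha_c$. Each one has $r\ge1-q>0$. As $\alpha\to\alpha_c$, one has
$q\to1$ and $r\to0$.

\item In the uCSP, $q=0$ is always an RS saddle point, with $r=1-\alpha/\dAT$.
All RS saddle points with $q>0$ have $r<0$. Their load tends to $\dAT$ as
$q\to0$ and to $\aRS$ as $q\to1$. Moreover $\aRS\ge2\dAT$.

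\item Along any continuous branch of the uCSP, $\alpha\to\dAT$, eventually
$q_m=0$, and $r=0$ on the support. The breaking point is $0$ and the slope is
positive: uniformly on $(0,q_M)$,
\begin{equation}
x(q)/q\ \longrightarrow\ 2\left(1+\rho^2+3a\rho+3a^2\right)\ \ge\ 2\,.
\label{eq:slope}
\end{equation}

\item If order parameters with a bounded number of steps approach the
satisfiability line of the uCSP, then $\min_ir(q_i)\to-\infty$.
\end{enumerate}
\end{theorem}

The formulas in (i)--(iii) are those of~\cite{P}. To compare them, note that
$\arctan\sqrt{(1-\rho)/(1+\rho)}=\vartheta/2$, and that the quantity called
$L(0,0;\rho)$ there is $(\pi-\vartheta)/2\pi$. Part (iv) says that the
satisfiability line has full RSB, in the sense that no finite number of steps is
enough to reach it.

For an RS order parameter, put $t=1-q$. Then $\lambda=t$ on $[0,q]$ and $h_q$
has the law of $\sqrt qZ$, so Eqs.~\eqref{eq:saddle} and~\eqref{eq:replicon}
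become
\begin{equation}
q=\alpha\,\E|\nabla g_t(\sqrt qZ)|^2\,,\qquad
r=1-\alpha\,\E\|\nabla^2g_t(\sqrt qZ)\|^2\,.
\label{eq:RS}
\end{equation}
The first equation defines a continuous function $\alpha(q)$ on $(0,1)$. By
Eq.~\eqref{eq:moments}, $g_t+|h|^2/2$ is convex. Hence Eq.~\eqref{eq:laplace}
implies $|\nabla g_t|\le c(1+|h|)$, and also $\nabla g_t\to-\nabla(d^2/2)$ almost
everywhere. Since $|\nabla(d^2/2)|=d$ almost everywhere, dominated convergence
gives
\begin{equation}
\lim_{q\to1}\alpha(q)=1/\E\,d(Z)^2\,.
\label{eq:capacity}
\end{equation}
A point outside $K$, at radius $R$ and at angle $\psi$ from the nearest edge,
has $d=R\sin\psi$ if $\psi\le\pi/2$ and $d=R$ otherwise. As $\E|Z|^2=2$,
\begin{equation}
\E\,d_{\rm s}^2=\frac1\pi\left(2\int_0^{\pi/2}\sin^2\psi\diff\psi
+\vartheta\right)=\frac1{\alpha_c}\,,\qquad
\E\,d_{\rm u}^2=\frac4\pi\int_0^{\vartheta/2}\sin^2\psi\diff\psi=\frac1{\aRS}\,.
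\label{eq:distances}
\end{equation}

\subsection{Supervised problem: scale invariance and marginality}

Let $A=-\nabla^2g_t$. Equation~\eqref{eq:moments} gives $A\le I$. A convolution
of log-concave functions is log-concave~\cite{Prekopa}, so the convexity of $C$
gives $A\ge0$. Therefore $\Tr A^2\le\Tr A$.

Since $C$ is a cone, $F_t(h)=F_1(h/\sqrt t)$. The heat equation then reads
$t\Delta F_t+h\cdot\nabla F_t=0$, that is
$|\nabla g_t|^2=-t\Delta g_t-h\cdot\nabla g_t$. Average this over $h=\sqrt qZ$.
Integration by parts gives $\E\,h\cdot\nabla g_t=q\,\E\Delta g_t$, and $t+q=1$,
so
\begin{equation}
\E|\nabla g_t|^2=\E\Tr A\,.
\label{eq:cone}
\end{equation}
Stability now follows from Eq.~\eqref{eq:RS}:
\[
r=1-\alpha\,\E\Tr A^2\ \ge\ 1-\alpha\,\E\Tr A=1-q\,.
\]

The mean $\E Y$ in Eq.~\eqref{eq:moments} lies in the interior of $C$. Thus
$|\nabla g_t|\ge d$, strictly outside $C$, and since $d$ is homogeneous this
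gives $\alpha(q)<\alpha_c$. For the same reason $\nabla g_1(0)\ne0$, so
$\alpha(q)\to0$ as $q\to0$. By continuity and Eq.~\eqref{eq:capacity}, saddle
points exist exactly for $\alpha<\alpha_c$, and $\alpha\to\alpha_c$ forces
$q\to1$.

Finally, $d^2/2$ is $C^1$ and its Hessian is an orthogonal projector. The rank
is $0$ on $C$, $1$ on the two adjacent right-angled sectors, and $2$ on the
remaining sector of angle $\vartheta$. Its mean squared norm is therefore
$\frac12+\frac\vartheta\pi=1/\alpha_c$. Since $\gamma_q/\gamma_1\to1$ uniformly
on balls, Eq.~\eqref{eq:lsc} gives $\liminf_{q\to1}\E\Tr A^2\ge1/\alpha_c$.
Hence $\limsup r\le0$, and so $r\to0$. This proves~(i).

\subsection{Unsupervised problem: parity and the dAT line}
\label{sec:parity}

Now $K=-K$, so $f$ and $g_t$ are even in $h$. In particular $q=0$ solves
Eq.~\eqref{eq:RS}. The Gaussian Poincar\'e inequality~\cite{BLM} states that
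$\operatorname{Var}u(\sqrt qZ)\le q\,\E|\nabla u(\sqrt qZ)|^2$. Expanding in
Hermite polynomials shows that, for $q>0$, equality holds only for affine $u$.
The components of $\nabla g_t$ are odd, so they have mean zero, and for $q>0$
\begin{equation}
\E|\nabla g_t|^2<q\,\E\|\nabla^2g_t\|^2\,.
\label{eq:poincare}
\end{equation}
The inequality is strict because $g_t$ is not quadratic: it is negative at the
origin and tends to $0$ along the axis of $K$. By Eq.~\eqref{eq:RS},
inequality~\eqref{eq:poincare} is precisely $r<0$.

\paragraph{The point $q=0$.}
Let $Y$ be $Z$ conditioned to lie in $K$. Then
$g_1(h)=g_1(0)-|h|^2/2+\log\E e^{h\cdot Y}$. So $H_0=\nabla^2g_1(0)$ equals
$\Cov Y-I$, and $T=\nabla^4g_1(0)$ is the fourth cumulant tensor of $Y$.

Take the axis of $K$ as first coordinate axis and write
$U=(Y_1+iY_2)/\sqrt2=Re^{i\chi}/\sqrt2$. The radius and the angle are
independent, and $\chi$ is uniform modulo $\pi$ on a centred interval of length
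$\pi-\vartheta$. Therefore
\[
\E R^2=2\,,\qquad \E R^4=8\,,\qquad \E e^{2i\chi}=a\,,\qquad
\E e^{4i\chi}=-a\rho\,.
\]
It follows that $H_0=\operatorname{diag}(a,-a)$, so $r=1-2a^2\alpha$ at $q=0$.
The joint cumulants of $(U,U,U,U)$, $(U,U,U,\bar U)$ and $(U,U,\bar U,\bar U)$
are, respectively,
\[
-2a\rho-3a^2\,,\qquad 2a-3a=-a\,,\qquad 2-2-a^2=-a^2\,.
\]
The change of coordinates $Y\mapsto(U,\bar U)$ is unitary. Counting permutations
and conjugates,
\begin{equation}
\|T\|^2=2(2a\rho+3a^2)^2+8a^2+6a^4=8a^2\left(1+\rho^2+3a\rho+3a^2\right).
\label{eq:T}
\end{equation}

The elementary bound $\sin\vartheta\ge\vartheta(\pi-\vartheta)/\pi$ gives both
$\vartheta-\sin\vartheta\le\vartheta^2/\pi$ and $a\ge\vartheta/\pi$. Hence
$1/\aRS\le\vartheta^2/\pi^2\le a^2$, which is $\aRS\ge2\dAT$.

\paragraph{Small overlaps.}
Consider any order parameters with $q_M\to0$, and let $q\le q_M$. Then
$\nabla^kf(q,0)\to\nabla^kg_1(0)$ by Eq.~\eqref{eq:parisi}, and $h_q=B_q+O(q)$ in
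all moments. Odd derivatives of $f$ vanish at $h=0$. With $H=\nabla^2f(q,h_q)$,
Taylor's formula gives, uniformly in $q$,
\begin{equation}
\frac{N_1}q\to\Tr H_0^2\,,\qquad N_2\to\Tr H_0^2\,,\qquad
\frac{N_3}q\to\|T\|^2\,,\qquad \E\Tr H^3\to\Tr H_0^3\,.
\label{eq:taylor}
\end{equation}
In the RS case the first limit says $\alpha(q)\to\dAT$. Together with
Eqs.~\eqref{eq:capacity} and~\eqref{eq:distances}, this completes~(ii).

Let $\mathcal L=\partial_q+\frac12\Delta+x\nabla f\cdot\nabla$ be the generator
of $(q,h_q)$. Differentiating Eq.~\eqref{eq:parisi} in $h$ gives
$\mathcal L\nabla f=0$ and $\mathcal L\nabla^2f=-x(\nabla^2f)^2$. By It\^o's
formula,
\[
N_1'=N_2\,,\qquad N_2'=N_3-2x\,\E\Tr H^3\,.
\]
On a continuous branch, Eq.~\eqref{eq:saddle} holds on all of $[q_m,q_M]$. Its
derivative is $\alpha\lambda^2N_2=1$. So $r=0$ there, and $\alpha\to\dAT$. One
more derivative, with $\lambda'=-x$, gives the breaking-point identity
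of~\cite{FPSUZ}, namely $\lambda N_3=2x\,(N_2+\lambda\,\E\Tr H^3)$. By
Eq.~\eqref{eq:taylor}, this identity already contains the slope:
\begin{equation}
\frac{x(q)}q\ \longrightarrow\ \frac{\|T\|^2}{2\,(\Tr H_0^2+\Tr H_0^3)}\,.
\label{eq:generalslope}
\end{equation}
The denominator is $4a^2$, so Eq.~\eqref{eq:T} yields the limit
in~\eqref{eq:slope}. It is at least $2$ because the quadratic form
$\rho^2+3a\rho+3a^2$ is positive.

It remains to see that $q_m=0$. Since $T\neq0$, the function $f(q_m,\cdot)$ is
not quadratic when $q_M$ is small. The variable $h_{q_m}$ has the law of
$\sqrt{q_m}Z$. If $q_m>0$, the Poincar\'e inequality would give
$N_1(q_m)<q_mN_2(q_m)$, and Eq.~\eqref{eq:saddle} would give $r(q_m)<0$,
contradicting $r=0$. This proves~(iii).

\subsection{Unsupervised problem: full RSB at the satisfiability line}
\label{sec:full}

A point at radius $R$ on the bisector of a forbidden sector has two nearest
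points in $K_{\rm u}$. Across the bisector, $\nabla(d^2/2)$ jumps by
$R\sin\vartheta$. The right side of Eq.~\eqref{eq:lsc} is thus infinite on the
unit ball. I will show that, with finitely many steps, some replicon feels this
jump.

For every step order parameter and every $q<1$, App.~\ref{app:bounds} proves
\begin{equation}
g_{1-q}(h)\ \le\ \lambda(q)f(q,h)\ \le\
-\tfrac12\left[\E\,d(h+\sqrt{1-q}\,Z)\right]^2 .
\label{eq:sandwich}
\end{equation}
By Eq.~\eqref{eq:laplace}, $\lambda f$ is then locally bounded and tends to
$-d^2/2$ as $q\to1$, uniformly in $x$.

Take a sequence as in (iv). The bracket in Eq.~\eqref{eq:S} is non-negative
because $\lambda(q)\le1-q$, and $f(0,0)\ge-c/\lambda(0)$ by
Eq.~\eqref{eq:sandwich}. So $S\to-\infty$ forces $\lambda(0)\to0$, and hence
$q_M\to1$. Since $\lambda'=-x$, the bracket also equals
$\log\lambda(0)+\int_0^{q_M}(1-x)/\lambda$. Multiplying $S\le0$ by $\lambda(0)$
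therefore gives
\begin{equation}
\lambda(0)\int_0^{q_M}\frac{1-x}\lambda\diff q\le c\,.
\label{eq:budget}
\end{equation}

From any subsequence, extract one along which $\ell$ is constant and all the
$q_i$ converge. Let $j$ be the first index with $q_j\to1$. Eventually
$q_j-q_{j-1}\ge\delta$ for some $\delta>0$, so $\delta m_j\le\lambda(0)\to0$.
Restricting the integral in~\eqref{eq:budget} to $[q_{j-1},q_j]$ gives
\[
\delta\,(1-m_j)\log\left[1+\delta m_j/\lambda(q_j)\right]\le c\,.
\]
Thus $m_j/\lambda(q_j)$ is bounded (it is zero if $j=0$), and $m_jf(q_j,\cdot)$
is uniformly bounded on the unit ball.

The product of the weights~\eqref{eq:tilt} up to level $j$ is
\[
\exp\Big[m_jf(q_j,h_{q_j})-\sum_{i=0}^{j-1}(m_{i+1}-m_i)f(q_i,h_{q_i})\Big]
\ \ge\ e^{m_jf(q_j,h_{q_j})}\,,
\]
because $f\le0$. Hence $P(q_j,h)\ge\gamma_{q_j}(h)e^{m_jf(q_j,h)}\ge\varepsilon$
on the unit ball, for a fixed $\varepsilon>0$. Now Eq.~\eqref{eq:lsc} gives
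\[
1-r(q_j)\ \ge\ \alpha\varepsilon\int_{|h|\le1}
\big\|\nabla^2[\lambda(q_j)f(q_j,h)]\big\|^2\diff h\ \longrightarrow\ \infty\,.
\]
This proves (iv) and completes the proof of the theorem.\qed

\section{Extension to learning with a margin}
\label{sec:margin}

Unsupervised learning with margin $\kappa>0$ has a one-dimensional gap variable
and $K=\{|h|\ge\kappa\}$. This set is symmetric, and the derivative of
$d^2/2=(\kappa-|h|)_+^2/2$ jumps at the origin. Equation~\eqref{eq:capacity} and
Secs.~\ref{sec:parity} and~\ref{sec:full} therefore apply, and only the
constants have to be recomputed.

Put $b=\kappa\gamma_1(\kappa)/\PP(Z>\kappa)$. Integration by parts gives
$\E Y^2=1+b$ and $\E Y^4=3+(\kappa^2+3)b$. So $H_0=b$ and $T=b(\kappa^2-3-3b)$,
and
\begin{equation}
\aRS=\frac1{\E(\kappa-|Z|)_+^2}\,,\qquad \dAT=\frac1{b^2}\,,\qquad
\frac{x(q)}q\to\frac{(3+3b-\kappa^2)^2}{2(1+b)}\,,
\end{equation}
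in agreement with~\cite{P}. The slope is positive because $b>\kappa^2$, which is
the usual Gaussian tail bound. As for doublets, every RS saddle point with $q>0$
is unstable, and no bounded number of steps stays stable up to the
satisfiability line.

\section{Capacity of the semi-supervised problem}
\label{sec:semi}

With $\alpha_{\rm s}n$ labeled and $\alpha_{\rm u}n$ unlabeled doublets, the two
constraint terms of the free energy add up. The RS equation becomes
$q=\alpha_{\rm s}\E|\nabla g^{\rm s}_t|^2+\alpha_{\rm u}\E|\nabla g^{\rm u}_t|^2$.
As $q\to1$, the two averages tend to the values in Eq.~\eqref{eq:distances}. For
$\alpha_{\rm u}<\aRS$, the RS capacity for labeled data is therefore
\begin{equation}
\bar\alpha=\alpha_c\left(1-\alpha_{\rm u}/\aRS\right),
\end{equation}
as found in~\cite{P}.

\section{Discussion and open questions}
\label{sec:end}

Each critical property comes from one feature of the constraint set. Convexity
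and scale invariance give stability that becomes marginal at capacity.
Reflection symmetry gives the instability of all non-zero RS overlaps.
Non-uniqueness of the nearest point gives full RSB at the satisfiability line.

Part (iv) cannot be deduced from (iii), because the dAT line is not always in
the SAT phase. To see this, use a one-step ansatz, as in~\cite{PREG}, with
$q_0=0$, $q_1=1-t$ and $m_1=yt$. As $t\to0$, Eq.~\eqref{eq:laplace} gives
\[
m_1S\to\tfrac12\log(1+y)+\alpha\log\E e^{-yd(Z)^2/2}\,.
\]
In polar coordinates,
\[
\E e^{-yd(Z)^2/2}=1-\frac\vartheta\pi+\frac2\pi\int_0^{\vartheta/2}
\frac{\diff\psi}{1+y\sin^2\psi}\ \le\ 1-\frac\vartheta\pi+\frac1{\sqrt{1+y}}\,.
\]
The choice $\sqrt{1+y}=2\pi/\vartheta$ shows that $\inf_xS=-\infty$ whenever
$\alpha>(2\pi/\vartheta)\log(2\pi/\vartheta)$. The replica prescription is to
minimize $S$, so these loads are UNSAT. On the other hand
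$\dAT\sim\pi^2/2\vartheta^2$ as $\vartheta\to0$. For $\rho$ near $1$, the
solution $q=0$ is thus locally stable in the whole SAT phase, and the continuous
branch of (iii) cannot describe the onset of RSB. A similar failure of the local
criterion occurs in mixed $p$-spin models~\cite{MS}. By (iv), the conclusion
of~\cite{P} about the satisfiability line survives.

Some questions are settled neither here nor in~\cite{P}. Part (iii) describes
continuous branches but does not construct one, and the range of $\rho$ in which
such a branch minimizes $S$ is not determined. Part (iv) shows that the number
of steps diverges, but not that the support of the overlap contains an interval.

\appendix

\section{Smoothness of the Parisi solution}
\label{app:smooth}

Fix $\bar q<1$, let $q\le q_M\le\bar q$, and take first a step function $x$.
Jensen's inequality in Eq.~\eqref{eq:recursion}, together with
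Eq.~\eqref{eq:laplace}, gives $-c(1+|h|^2)\le f\le0$. The function
$f+|h|^2/[2(1-\bar q)]$ is convex at $q_M$ by Eq.~\eqref{eq:moments}, and the
recursion preserves this by H\"older's inequality. Hence
$|\nabla f|\le c(1+|h|)$. The diffusion started from $(q,h)$ then has moments
bounded by polynomials in $|h|$, uniformly in $x$.

The law of $Y-h$ in Eq.~\eqref{eq:moments} has density at most $e^{c(1+|h|^2)}$
with respect to a centred Gaussian, so its moments grow polynomially. The same
is then true of all derivatives of $f(q_M,\cdot)$. Differentiating
Eq.~\eqref{eq:recursion} extends this to $f(q,\cdot)$, for each fixed $x$.

Uniformity in $x$ follows by induction on the order. By Eq.~\eqref{eq:parisi},
$\mathcal L\nabla^kf$ is $x$ times a sum of products of two derivatives of $f$,
of orders between $2$ and $k$. Suppose that all orders up to $k$ have uniform
polynomial bounds. It\^o's formula for $\|\nabla^kf\|^2$ gives such a bound for
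$\E\int_q^{q_M}\|\nabla^{k+1}f\|^2$, along the diffusion started from $(q,h)$.
The Cauchy--Schwarz inequality then gives one for
\[
\nabla^{k+1}f(q,h)=\E\nabla^{k+1}f(q_M,h_{q_M})
-\E\int_q^{q_M}\mathcal L\nabla^{k+1}f\,.
\]

For general $x$, approximation by step functions and the Arzel\`a--Ascoli
theorem give a solution with the same bounds. It is unique in this class: the
difference of two solutions satisfies a linear backward equation with drift of
linear growth and zero terminal value, so it vanishes by It\^o's formula.

\section{Two-sided bound on the Parisi solution}
\label{app:bounds}

This appendix proves Eq.~\eqref{eq:sandwich}, which is needed only for
part~(iv).

\paragraph{Upper bound.}
Gaussian concentration~\cite{BLM} states that
$\log\E e^{u(Z)}\le\E u(Z)+L^2/2$ for every $L$-Lipschitz $u$. Replace the
terminal value $\log\mathbf 1_K$ by the larger function $-Ld$. Each step of
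Eq.~\eqref{eq:recursion} is monotone, preserves $L$-Lipschitz functions, and
exceeds the plain average by at most $m_i(q_i-q)L^2/2$. Hence
\[
f(q,h)\le-L\,\E\,d(h+\sqrt{1-q}\,Z)+\lambda(q)L^2/2\,.
\]
Minimizing over $L\ge0$ gives the claim.

\paragraph{Lower bound.}
For $u\ge0$ let $\mathcal U_\tau u(z)=\E\,u(\tau z+\sqrt{1-\tau^2}Z)$, and write
$\|u\|_s=[\E u(Z)^s]^{1/s}$, with $\|u\|_0=e^{\E\log u(Z)}$. Borell's reverse
hypercontractive inequality~\cite{Borell} states that
\[
\|\mathcal U_\tau u\|_{s'}\ge\|u\|_s\qquad\text{if}\quad 0\le s'<s<1
\quad\text{and}\quad \tau^2\le\frac{1-s}{1-s'}\,.
\]
Put $\mu(q)=\lambda(q)/(1-q)$. The claim is
$\mu(q)f(q,\cdot)\ge\log F_{1-q}$, which is an equality for $q\ge q_M$. Suppose
it holds at $q_i\le q_M$, and let $q_{i-1}\le q<q_i$. Choose
\[
\tau^2=\frac{q_i-q}{1-q}\,,\qquad s'=\frac{m_i}{\mu(q_i)}\,,\qquad
s=\frac{\mu(q)}{\mu(q_i)}\,,\qquad u(z)=\mathbf 1_K(h+\sqrt{1-q}\,z)\,.
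\]
One has $m_i<\mu(q_i)$ and $\mu(q)=\tau^2m_i+(1-\tau^2)\mu(q_i)$. So
$0\le s'<s<1$ and $1-s=\tau^2(1-s')$. Also
$\mathcal U_\tau u(z)=F_{1-q_i}(h+\sqrt{q_i-q}\,z)$.
Equation~\eqref{eq:recursion} and the induction hypothesis give
\[
f(q,h)\ \ge\ \frac{\log\|\mathcal U_\tau u\|_{s'}}{\mu(q_i)}
\ \ge\ \frac{\log\|u\|_s}{\mu(q_i)}=\frac{\log F_{1-q}(h)}{\mu(q)}\,,
\]
which completes the induction.

\end{document}
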